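# A Short Proof of Asymptotic Normality for Kernel Estimators of a Recurrent Event Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Chiang, Wang & Huang (2005) derived the pointwise asymptotic normality of their moment and least squares rate estimators from third-moment expansions and the Berry–Esseen theorem. We replace that argument with one elementary inequality, which reduces Lindeberg's condition for subjects to the same condition for single events. The two estimators are treated together, no third moment is needed, and pointwise bootstrap consistency follows in a few lines. We assume independent censoring, a positive probability of complete follow-up, a bounded density of pairs of events, a bounded rate that is positive and twice differentiable at the point of interest, dominated second order kernels, and a bandwidth with $nh\to\infty$ and $nh^5=O(1)$. The published least squares variance also requires the at-risk probability to be continuous at that point, and we give a variance that is valid without this.

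**Keywords:** bootstrap; independent censoring; kernel estimator; Lindeberg condition; rate function; recurrent events

## 1. Introduction

When study subjects can experience an event repeatedly, the rate function gives the expected number of events per unit time without conditioning on the past. This paper concerns the limiting distribution of its kernel estimators.

Bartoszyński *et al.* (1981) smoothed the rate under a Poisson model, and Ramlau-Hansen (1983) proved asymptotic normality of the smoothed Nelson–Aalen estimator by martingale methods. A model for the rate alone does not supply the martingale structure. In such a model, Lawless & Nadeau (1995) studied the cumulative rate. Chiang, Wang & Huang (2005), abbreviated CWH, proposed two kernel estimators of the rate itself, and their theorem 1 is the result reproved here. Bouaziz *et al.* (2013) later obtained risk bounds and adaptive bandwidths for recurrent events. For replicated point processes with bounded pair correlation, van Lieshout (2019) expanded the bias and variance of kernel estimators.

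Subject $i$ is followed until a censoring time $Y_i\in[0,T_0]$, and $N_i$ counts the events seen in $[0,Y_i]$. Put $\delta_i(u)=I[Y_i\ge u]$. We write $(N,Y)$ for a generic subject and $U_1,U_2,\ldots$ for its event times. The rate $\lambda$ is specified by the independent censoring model

**(A1)** $E[dN(u)\mid Y]=\lambda(u)\delta(u)\,du$.

The difficulty is that a subject contributes a random number of dependent events. CWH expand three moments of this contribution, which involves single events, pairs and triples. They then bound its third absolute moment and apply the Berry–Esseen theorem. We observe instead that a large contribution requires either one large term or a large sum over pairs: for real numbers $a_j$ with finite sum $X$, and any $\varepsilon>0$,

$$
X^2 I[|X|>2\varepsilon]\le 2\sum_j a_j^2 I[|a_j|>\varepsilon]+2\sum_{j\ne k}|a_ja_k|. \tag{1}
$$

The first sum is handled by (A1). The second must be bounded in any case to find the variance. Normality therefore needs no estimate beyond those used for the variance.

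The other ingredients are known. Removing the random denominators and expanding the mean follow CWH, and the general scheme goes back to Parzen (1962). That sparse superpositions behave like Poisson processes when pairs are negligible is the principle behind the theorem of Grigelionis (1963). Deducing bootstrap consistency from a central limit theorem for triangular arrays is standard; see Mammen (1992).

Section 2 defines the estimators and section 3 states the results. Some conditions printed in CWH need to be corrected or made precise, and section 4 explains how. All proofs are in the appendix.

## 2. Estimation methods

Fix $t\in[0,T_0]$ and a bandwidth $h=h_n$. For $s\ge t$, let $L_s$ be a second order boundary kernel for the observation period $[0,s]$. It may depend on $t$ and $h$, it vanishes unless $0\le t-hx\le s$, and

$$
\int L_s(x)\,dx=1,\qquad \int xL_s(x)\,dx=0. \tag{2}
$$

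In CWH, $L_s$ is a linear function times a symmetric density $K$ on this window. With $\delta_\cdot=\sum_i\delta_i$ and $0/0=0$, the moment and least squares estimators are

$$
\widehat\lambda_1=\frac1h\sum_{i=1}^n\frac{\delta_i(t)}{\delta_\cdot(t)}\int L_{Y_i}\Big(\frac{t-u}{h}\Big)dN_i(u),
\qquad
\widehat\lambda_2=\frac1h\sum_{i=1}^n\int L_{T_0}\Big(\frac{t-u}{h}\Big)\frac{\delta_i(u)}{\delta_\cdot(u)}\,dN_i(u).
$$

Their bootstrap versions $\widehat\lambda_1^*$ and $\widehat\lambda_2^*$ are computed from $n$ subjects drawn with replacement. We write $P^*$ and $E^*$ for probability and expectation given the data.

## 3. Asymptotic properties

Let $G(u)=P(Y\ge u)$, which CWH denote by $1-F_Y(u)$. The remaining conditions are as follows.

**(A2)** The pairs $(N_i,Y_i)$ are independent and identically distributed, and $g=G(T_0)>0$.

**(A3)** $\lambda$ is bounded, it is twice differentiable at $t$, and $\lambda(t)>0$.

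**(A4)** Pairs of events have a bounded density: for some $c$ and all $f\ge0$, $E\sum_{j\ne k}f(U_j)f(U_k)\le c(\int f)^2$.

**(A5)** There is a function $H$ with $\int\{(1+x^2)H+H^2\}\,dx<\infty$ such that $|L_s|\le H$ for all small $h$ and all $s\ge t$ in the support of $Y$. For $\widehat\lambda_2$, only $s=T_0$ is required.

**(A6)** $nh\to\infty$ and $nh^5=O(1)$.

With $\beta(s)=\int x^2L_s(x)\,dx$ and $\gamma(s)=\int L_s^2(x)\,dx$, the bias and variance terms of CWH are

$$
b_1=\frac{\lambda''(t)}2E[\beta(Y)\mid Y\ge t],\qquad \sigma_1^2=\frac{\lambda(t)}{G(t)}E[\gamma(Y)\mid Y\ge t],
$$

$$
b_2=\frac{\lambda''(t)}2\beta(T_0),\qquad \sigma_2^2=\frac{\lambda(t)}{G(t)}\gamma(T_0).
$$

The only limit theorem we need beyond the weak law of large numbers is Lindeberg's (Billingsley, 1995, theorem 27.2). It states that if $V=V_n$ has mean zero, $nEV^2\to1$ and $nE(V^2I[|V|>\varepsilon])\to0$ for every $\varepsilon>0$, then the sum of $n$ independent copies of $V$ converges in law to $N(0,1)$. The following lemma adapts it to sums over events.

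**Lemma 1.** *For each $n$, let $(a_j)$ be a random finite list of real numbers. Put $X=\sum_ja_j$ and $R=\sum_{j\ne k}|a_ja_k|$, and assume that*

(a) $nE\sum_ja_j^2\to1$;

(b) $nE\sum_ja_j^2I[|a_j|>\varepsilon]\to0$ *for every* $\varepsilon>0$;

(c) $nER\to0$ *and* $n(EX)^2\to0$.

*Then $nEX^2\to1$, $nE(X^2I[|X|>\varepsilon])\to0$ for every $\varepsilon>0$, and the sum of $n$ independent copies of $X-EX$ converges in law to $N(0,1)$.*

Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Under (A1)–(A6),*

$$
\sup_z\left|P\left(\frac{\sqrt{nh}\,\{\widehat\lambda_l-\lambda(t)-h^2b_l\}}{\sigma_l}\le z\right)-\Phi(z)\right|\to0 \tag{3}
$$

*holds for $l=1$. It holds for $l=2$ if $G$, as a function on $[0,T_0]$, is continuous at $t$. For arbitrary $G$, it holds for $l=2$ with $\sigma_2^2$ replaced by*

$$
\lambda(t)\int\frac{L_{T_0}^2(x)}{G(t-hx)}\,dx. \tag{4}
$$

The same lemma gives theorem 2 of CWH.

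**Theorem 2.** *In each case covered by theorem 1, and with the same $\sigma_l$,*

$$
\sup_z\left|P^*\left(\sqrt{nh}\,(\widehat\lambda_l^*-\widehat\lambda_l)/\sigma_l\le z\right)-\Phi(z)\right|\xrightarrow{p}0 .
$$

## 4. Discussion

We now compare theorem 1 with the published statement. Condition (A2) is that of CWH, while (A3) and (A6) are weaker than theirs. The factor $h^2$ in (3) is missing from their statement but present in their equations (32) and (35). Four other points need comment.

*Censoring.* CWH print (A1) with conditioning on $\delta(u)$ alone, but their equation (22) uses it given $Y$, as we do. For $\widehat\lambda_2$, our proof works unchanged under the printed form. For $\widehat\lambda_1$, that form is insufficient. Let $Y$ be the minimum of $T_0$ and a unit exponential variable, with a single event at $Y$ when $Y<T_0$. The printed form holds with $\lambda=1$. Yet at an interior $t$, with $K$ uniform on $[-1,1]$, $\widehat\lambda_1$ converges to $\int_1^2(6y^{-2}-2y^{-1})\,dy=3-2\ln2$.

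*Atoms.* CWH do not exclude an atom of $Y$ at $t$. At an interior atom, with Gaussian $K$, expression (4) tends to $\frac12\lambda(t)\{1/G(t)+1/G(t+)\}\int K^2$. This differs from the limit of $\sigma_2^2$, so the continuity proviso is necessary.

*Kernels.* CWH require $\int|L_s|^3<\infty$. They leave implicit the uniformity in $s$ and $h$, and the tail control, needed to integrate their Taylor remainders. Condition (A5) is our explicit version of this requirement, and it is easily checked for their kernels $L_s=(p+qx)K$.

By (2), $M_s(p,q)'=(1,0)'$, where $M_s$ is the integral of $(1,x)'(1,x)K(x)$ over $[(t-s)/h,t/h]$. Choose $m$ with $\int_0^mK>0$. For $t>0$ and small $h$, every such window contains $[0,m]$. Hence $M_s$ dominates a fixed positive definite matrix, and $p$ and $q$ are bounded. Thus (A5) holds with $H$ a multiple of $(1+|x|)K$ whenever $\int\{|x|^3K+(1+x^2)K^2\}\,dx<\infty$. This includes the Gaussian density and every bounded density of compact support.

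At $t=0$, the same argument with $[-m,0]$ covers $\widehat\lambda_2$, and it covers $\widehat\lambda_1$ when $Y$ is bounded away from zero. A uniform bound on $\int|L_s|^3$ already forces this restriction, since Hölder's inequality gives $\int|L_s|^3\ge(h/s)^2$ at $t=0$.

*Pairs and triples.* The fourth condition printed in CWH bounds the density of triples of events:

**(A4′)** $E\sum_{j,k,l\ \mathrm{distinct}}f(U_j)f(U_k)f(U_l)\le c(\int f)^3$ for all $f\ge0$.

In their equation (25) they take it to include the pair bound (A4), so their proof uses both bounds. Ours uses only (A4).

The triple bound alone does not imply the theorem. Take $Y=T_0=2$ and Gaussian $K$, with two events at $U$ and $2-U$, where $U$ is uniform on $(0,1)$. Then $\lambda=1$ and (A4′) is trivial. At $t=1$ the two events have equal weight, and the statistic in (3) converges to $N(0,2)$. The next result, which is not needed for theorems 1 and 2, shows that such points are exceptional.

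**Proposition 1.** *If the events of a subject occur at distinct times and (A4) is replaced by (A4′), theorems 1 and 2 remain valid for every $t$ outside a Lebesgue null set determined by the law of $N$.*

Our argument gives no rate for the normal approximation. It is also pointwise, and does not address the simultaneous bands in theorem 3 of CWH.

## Appendix

### Proof of lemma 1

Since $|X^2-\sum a_j^2|\le R$, conditions (a) and (c) give $nEX^2\to1$ and $n\operatorname{var}X\to1$. With $A=\sum|a_j|$,

$$
A^2=\sum a_j^2+R\le\varepsilon A+\sum a_j^2I[|a_j|>\varepsilon]+R .
$$

If $|X|>2\varepsilon$, then $\varepsilon A\le A^2/2$. As $X^2\le A^2$, this proves (1). Taking expectations gives $nE(X^2I[|X|>2\varepsilon])\to0$.

For large $n$ we have $|EX|\le\varepsilon$, and then $|X-EX|>3\varepsilon$ implies $|X|>2\varepsilon$ and $|X-EX|\le2|X|$. So Lindeberg's theorem applies to $X-EX$. ∎

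### Proof of theorem 1

Put $\widehat G=\delta_\cdot/n$. Both estimators have the form

$$
\widehat\lambda=\frac1{nh}\sum_{i=1}^n\int\frac{G(v)}{\widehat G(v)}\,W_i\Big(\frac{t-u}h\Big)dN_i(u),
$$

where

- for $\widehat\lambda_1$, $v=t$ and $W(x)=\delta(t)L_Y(x)/G(t)$;
- for $\widehat\lambda_2$, $v=u$ and $W(x)=\delta(t-hx)L_{T_0}(x)/G(t-hx)$.

In both cases $|W|\le H/g$. The mean $\bar L(x)=EW(x)$ equals $E[L_Y(x)\mid Y\ge t]$ or $L_{T_0}(x)$, so it satisfies (2) and $|\bar L|\le H$. Define

$$
Z_i=\frac1h\int W_i\Big(\frac{t-u}h\Big)dN_i(u),\qquad b=\frac{\lambda''(t)}2\int x^2\bar L(x)\,dx,\qquad\sigma^2=\lambda(t)\int EW^2(x)\,dx,
$$

and let $\bar Z$ be the average of the $Z_i$. Then $b=b_l$, and $\sigma^2$ equals $\sigma_1^2$ or (4).

The weight $W(x)$ depends only on $Y$ and vanishes unless $0\le t-hx\le Y$. Hence (A1) gives

$$
E\sum_j\phi\Big(W\Big(\frac{t-U_j}h\Big)\Big)=h\int E[\phi(W(x))]\,\lambda(t-hx)\,dx \tag{5}
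$$

for $\phi(w)=w$ and for every $\phi\ge0$ with $\phi(0)=0$. Integrands containing $t-hx$ are taken to be zero when $t-hx\notin[0,T_0]$, and $C$ denotes constants free of $n$.

*Step 1: the denominators.* When $\widehat G(T_0)>0$,

$$
|\widehat\lambda-\bar Z|\le\frac{D}{g\,\widehat G(T_0)},\qquad D=\frac1{nh}\sum_{i=1}^n\int|\widehat G(v)-G(v)|\,H\Big(\frac{t-u}h\Big)dN_i(u). \tag{6}
$$

Given subject $i$, and for each $v$, $\widehat G(v)$ has bias at most $1/n$ and variance at most $1/(4n)$. Its conditional mean absolute error is therefore at most $2n^{-1/2}$, and so $ED\le2n^{-1/2}\sup\lambda\int H$. Since $\widehat G(T_0)\to g$ in probability, $\widehat\lambda-\bar Z=O_p(n^{-1/2})$.

*Step 2: the mean.* By (A3),

$$
\lambda(t-y)=\lambda(t)-y\lambda'(t)+y^2\{\lambda''(t)/2+r(y)\},
$$

where $r$ is bounded and $r(y)\to0$ as $y\to0$. By (5), (2) and dominated convergence with majorant $Cx^2H$,

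$$
EZ=\int\bar L(x)\lambda(t-hx)\,dx=\lambda(t)+h^2b+o(h^2).
$$

*Step 3: normality.* Choose $m$ with $\int_{|x|>m}H\le1/2$. Then $1/2\le\int_{-m}^m\bar L\le(2m\int\bar L^2)^{1/2}$, so $\sigma^2\ge\lambda(t)\int\bar L^2\ge\lambda(t)/(8m)$. Set

$$
a_j=\frac{1}{\sigma\sqrt{nh}}\,W\Big(\frac{t-U_j}{h}\Big),\qquad\text{so that}\qquad X=\sqrt{h/n}\;Z/\sigma .
$$

By (5) and dominated convergence,

$$
\Big|nE\sum a_j^2-1\Big|\le C\int H^2(x)\,|\lambda(t-hx)-\lambda(t)|\,dx\to0,
$$

$$
nE\sum a_j^2I[|a_j|>\varepsilon]\le C\int H^2(x)\,I[CH(x)>\varepsilon\sqrt{nh}]\,dx\to0 .
$$

By (A4) and step 2,

$$
nER\le Ch^{-1}\Big(h\int H\Big)^2\to0,\qquad n(EX)^2=h(EZ)^2/\sigma^2\to0. \tag{7}
$$

Lemma 1 now shows that $\sqrt{nh}(\bar Z-EZ)/\sigma$ converges in law to $N(0,1)$.

Multiplied by $\sqrt{nh}/\sigma$, the errors in steps 1 and 2 are $O_p(h^{1/2})$ and $o(1)$. Slutsky's lemma gives (3) with $\sigma$ in place of $\sigma_l$, and the convergence is uniform because $\Phi$ is continuous. Finally, if $l=2$ and $G$ is continuous at $t$, then

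$$
|\sigma^2-\sigma_2^2|\le\lambda(t)\int H^2(x)\,\Big|\frac1{G(t-hx)}-\frac1{G(t)}\Big|\,dx\to0,
$$

so $\sigma/\sigma_2\to1$. ∎

### Proof of theorem 2

Inequality (6) holds for the resample with $\widehat\lambda^*$, $\bar Z^*$, $\widehat G^*$ and $D^*$, the function $G$ being unchanged. Use $|\widehat G^*-G|\le|\widehat G^*-\widehat G|+|\widehat G-G|$ and apply step 1 under $P^*$ to get

$$
E^*D^*\le\frac{2n^{-1/2}}{nh}\sum_{i=1}^n\int H\Big(\frac{t-u}h\Big)dN_i(u)+D .
$$

The right side has mean $O(n^{-1/2})$, and $\widehat G^*(T_0)\to g$ in probability. Hence

$$
\widehat\lambda^*-\widehat\lambda=\bar Z^*-\bar Z+O_p(n^{-1/2})
$$

under the joint law of data and resample. By Markov's inequality, $\sqrt{nh}$ times the remainder is also negligible under $P^*$, in probability.

Let $X_i=\sqrt{h/n}\,Z_i/\sigma$, with average $\bar X$. By lemma 1 and (7), both $\sum X_i^2I[|X_i|>\varepsilon]$ and $n\bar X^2$ have means tending to zero. The sum $\sum X_i^2I[|X_i|\le\varepsilon]$ has mean tending to one and variance at most $\varepsilon^2nEX^2$. As $\varepsilon$ is arbitrary, $\sum X_i^2\to1$ in probability.

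Thus (a)–(c) hold in probability, under $P^*$, for the one-term list drawn at random from $X_1,\ldots,X_n$. Every subsequence has a further subsequence along which they hold almost surely for all rational $\varepsilon$. Along it, lemma 1 gives the conditional limit $N(0,1)$ for $\sqrt{nh}(\bar Z^*-\bar Z)/\sigma$. Since $\sigma/\sigma_l\to1$, the theorem follows. ∎

### Proof of proposition 1

For $f\ge0$, put $f_j=f((t-U_j)/h)$ and $A_f=\sum f_j$. Let $R_f$ and $S_f$ be the sums of products of the $f_j$ over ordered pairs and triples of distinct indices. Condition (A4) was used only in (7), so it suffices to prove $ER_H=o(h)$.

Since $A_f^3\le S_f+3A_fA_{f^2}$, either $A_f^2\le6A_{f^2}$ or $A_f^3\le2S_f$. By (A1), (A4′) and Jensen's inequality,

$$
h^{-1}EA_f^2\le C\int f^2+Ch\Big(\int f\Big)^2. \tag{8}
$$

Take $f=\min(H,m)I[|x|\le m]$, and note that $R_H\le R_f+2A_{H-f}A_H$. By (8) and the Cauchy–Schwarz inequality, $\limsup h^{-1}E(A_{H-f}A_H)$ is arbitrarily small when $m$ is large. It remains to bound $R_f$ for fixed $m$. If $\nu$ is the number of events within $mh$ of $t$, then

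$$
R_f\le m^2\nu(\nu-1)\le m^2\{\nu(\nu-1)(\nu-2)+\nu I[\nu\ge2]\}.
$$

The first term in braces has mean $O(h^3)$.

For the second, let $\rho_k\le\sup\lambda$ be the mean density of those events that have another event within distance $1/k$. Event times are distinct and finite in number, so $\rho_k\downarrow0$ almost everywhere. Almost every $t$ is a Lebesgue point of all the $\rho_k$ and satisfies $\rho_k(t)\to0$. At such a $t$,

$$
\limsup h^{-1}E(\nu I[\nu\ge2])\le\lim h^{-1}\int_{|u-t|\le mh}\rho_k(u)\,du=2m\rho_k(t)
$$

for every $k$. Letting $k\to\infty$ completes the proof. ∎
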